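\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sine}{\mathrm{Sine}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{criterion}{Criterion}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}
\title{Bulk Entanglement Level Statistics under Symmetries That Do Not Factorize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entanglement spectrum of a random symmetric state splits into Laguerre orthogonal, unitary and symplectic ensembles when every symmetry operator is a product across the cut. A gate across the cut generally destroys this product form, although the symmetry remains exact. We determine the resulting bulk level statistics for subsystems of comparable dimensions $d_a\le d_b$ and gates of dimension $d_a^{o(1)}$. Let $\delta$ be one minus the largest operator Schmidt weight of a symmetry operator. For a finite group acting on group-valued spins, we prove that only the subgroup with $\delta=0$ matters, provided that all other elements have $\delta\ge d_a^{-1/4}$. The levels form independent sine processes whose number and Dyson indices are fixed by the projective action of this subgroup. For time reversal alone we remove the proviso and locate the threshold. The statistics are unitary if $d_a\delta\to\infty$, and orthogonal or symplectic if $d_a\delta\to0$. In between they agree with those of the Laguerre ensembles with weakly broken time reversal, even though every state is exactly time-reversal symmetric.
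\end{abstract}
\maketitle

\emph{Introduction.---}
Random pure states are a standard benchmark for entanglement in chaotic systems \cite{Page}. Without symmetry, their entanglement spectrum follows the Laguerre unitary ensemble (LUE) of random matrix theory \cite{Forrester}. Yagi, Mochizuki and Gong \cite{YMG} showed that a finite symmetry group turns it into a direct sum of Laguerre orthogonal, unitary and symplectic ensembles (LOE, LUE and LSE), in parallel with Dyson's threefold way \cite{Dyson}. In particular, they obtained the LSE by applying a single two-qubit gate $\Upsilon$ to a real random state. This gate fractionalizes the time reversal symmetry (TRS).

Their construction exposes a difference between the two classifications. A unitary change of frame does not affect the spectrum of a Hamiltonian, so an antiunitary symmetry counts however complicated it looks \cite{RB}. A gate across the cut does affect the entanglement spectrum, and the gates of Ref.~\cite{YMG} are chosen so that each symmetry operator remains a product of operators on the two sides. What happens for any other gate, for instance $\Upsilon^{1/2}$? The state still has an exact symmetry with the same group, but the reduced density matrix need not inherit it.

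Related work on typical entanglement has treated free fermions and anyon chains \cite{LKK,YHH}. For spatial symmetries, a dependence of the level repulsion on the bipartition has been observed numerically \cite{CM}. Crossovers between Dyson classes caused by \emph{breaking} TRS go back to Pandey and Mehta \cite{PM}; see Refs.~\cite{FNH,KP,MPU} for Laguerre versions and universality. The matrices that arise here are Kronecker random matrices, whose spectral support and mesoscopic fluctuations were studied in Refs.~\cite{AEKN,KN}. The bulk universality theorems for correlated entries in Refs.~\cite{AEK,Che} rely on an invariant Gaussian component in the matrix. An exact symmetry that does not factorize excludes such a component.

In this Letter, we answer the question in the bulk of the spectrum, for subsystems of comparable dimension and gates of subpolynomial dimension. We show that symmetry operators that are not too close to products have no effect on the level statistics. For TRS alone we also cover operators arbitrarily close to products, and find a crossover at operator entanglement of order $1/d_a$. The one external universality result that we use is the loop-equation criterion of Bourgade and Huang \cite{BH}.

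\emph{General setup.---}
As in Ref.~\cite{YMG}, let $G=G_0$ or $G=G_0\rtimes\mathbb Z_2^{\mathcal T}$ be a fixed finite group. Put $[g]=0$ for $g\in G_0$ and $[g]=1$ otherwise. On a $G_0$-spin, $g$ acts as $\pi(g)K^{[g]}$, where $K$ is complex conjugation and $\pi(g)$ is a permutation matrix: $\pi(g)|h\rangle=|gh\rangle$ for $g\in G_0$, and $\pi(t)|h\rangle=|tht\rangle$ for the time reversal $t$.

Subsystem $a$ consists of a region $L$, one $G_0$-spin and a region $l$. Subsystem $b$ consists of a region $r$, one $G_0$-spin and a region $R$. The symmetry acts as
\begin{equation}
\mathbf D(g)=V_gK^{[g]},\qquad V_g=1_L\otimes\pi(g)\otimes v_g\otimes\pi(g)\otimes1_R ,
\label{action}
\end{equation}
where $g\mapsto v_gK^{[g]}$ is \emph{any} non-projective unitary/antiunitary representation on $l\cup r$. By the symmetry concentration of Ref.~\cite{YMG}, this covers a lattice of $G_0$-spins after an arbitrary gate on $l\cup r$. We assume throughout that
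\begin{equation}
d_a\to\infty,\qquad 0\le\gamma:=d_b/d_a-1\to\gamma_\infty<\infty,\qquad d_ld_r=d_a^{o(1)} .
\label{limit}
\end{equation}
The last condition allows finite-depth local circuits in any dimension, as long as the area of the cut is negligible against the volume.

The random symmetric state is $|\Psi\rangle=|G|^{-1/2}\sum_g\mathbf D(g)|\Psi_0\rangle$, where $|\Psi_0\rangle$ has independent $\mathcal{CN}(0,1/d_a)$ entries. Its direction is uniform among the $G$-invariant vectors. Let $W$ be its $d_a\times d_b$ coefficient matrix, with singular values $x_i$. The entanglement spectrum is $x_i^2/\Tr WW^\dagger$. We study the levels near a fixed bulk point $E$:
\begin{equation}
\sqrt{1+\gamma_\infty}-1<E<\sqrt{1+\gamma_\infty}+1,\qquad \varrho=\sqrt{4-(E-\gamma/E)^2}.
\end{equation}
Here $\varrho/\pi$ is the Marchenko--Pastur density of singular values. We write $\Sine_\beta$ for the bulk process of Dyson index $\beta$ and intensity $1/\pi$ \cite{VV}. Point processes converge in distribution for the vague topology.

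\emph{The factorizing subgroup.---}
Consider the operator Schmidt decomposition \cite{Zanardi}
\begin{equation}
V_g=\sum_k\tau_{gk}\,A_{gk}\otimes\overline{B_{gk}},\qquad \tau_{g1}\ge\tau_{g2}\ge\dots>0,\qquad \delta(g)=1-\tau_{g1}^2 .
\label{schmidt}
\end{equation}
The $A_{gk}$, and likewise the $B_{gk}$, are orthonormal for the normalized trace $\tr$, so $\sum_k\tau_{gk}^2=1$. The elements with $\delta(g)=0$ form a subgroup $F$, which acts projectively on $a$. We take $F$ and the cohomology class of this action to be fixed along the sequence, as is always possible on a subsequence.

Let $\alpha$ label the irreducible projective (co)representations of $F$ in that class, and let $e_\alpha$ be their dimensions. The commutant of $\alpha$ is $\mathbb R$, $\mathbb C$ or $\mathbb H$, of real dimension $\beta_\alpha=1,2,4$. If $F\subset G_0$, every $\beta_\alpha$ is 2. If $t\in F$, it is given by the indicator of Ref.~\cite{YMG}. The matrix $W$ splits into blocks $W_\alpha$, each with $n_\alpha=2d_ae_\alpha/(\beta_\alpha|F|)$ levels $x_{\alpha i}$ of degeneracy $e_\alpha$. When $F\neq G$, the remaining symmetries impose linear relations among the entries of these blocks, so the entries are no longer independent.

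\begin{theorem}\label{thm1}
Assume (\ref{action}) and (\ref{limit}), and suppose that $\delta(g)\ge d_a^{-1/4}$ for all $g\notin F$. Then the point processes
\begin{equation}
\xi_\alpha=\{\,n_\alpha\varrho\,(x_{\alpha i}-E)\,\}_{i=1}^{n_\alpha}
\end{equation}
converge jointly to independent $\Sine_{\beta_\alpha}$ processes.
\end{theorem}

For a fixed gate the hypothesis on $\delta$ holds automatically. Theorem~\ref{thm1} therefore classifies the bulk statistics for every fixed gate.

\emph{Threshold for time reversal.---}
Now let $G=\mathbb Z_2^{\mathcal T}$ and drop the index $t$. Then $\mathcal T=VK$ with $V=V^{\rm T}$, and we set $\tau=\tau_1=\sqrt{1-\delta}$. If $\delta<1/2$, the leading Schmidt term is unique, so $A_1^{\rm T}=\sigma A_1$ and $B_1^{\rm T}=\sigma B_1$ with a common sign $\sigma$. At $\delta=0$ this sign is the fractionalization class $\omega(t,t)$. The Laguerre crossover ensemble is
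\begin{equation}
W_\times=\sqrt{\tfrac{1+\tau}{2}}\,W_1+i\sqrt{\tfrac{1-\tau}{2}}\,W_2 .
\label{cross}
\end{equation}
Here $W_1,W_2$ are independent $d_a\times d_b$ Gaussian matrices with entries of variance $1/d_a$. They are real for $\sigma=+1$, and made of $2\times2$ quaternion blocks for $\sigma=-1$.

Let $\xi=\{d_a\varrho(x_i-E)\}_{i=1}^{d_a}$, define $\xi_\times$ in the same way from $W_\times$, and write $\xi(\chi)=\sum_{y\in\xi}\chi(y)$.

\begin{theorem}\label{thm2}
Assume (\ref{action}) and (\ref{limit}) with $G=\mathbb Z_2^{\mathcal T}$.

(a) If $d_a\delta\to\infty$, then $\xi$ converges to $\Sine_2$.

(b) If $d_a\delta\to0$ and $\sigma=+1$, then $\xi$ converges to $\Sine_1$. If $d_a\delta\to0$ and $\sigma=-1$, it converges to $\Sine_4$ dilated by two, with every point doubled.

(c) If $\delta\le d_a^{-1/4}$, in particular if $d_a\delta$ stays bounded, then
\begin{equation}
\E f(\xi(\chi))-\E f(\xi_\times(\chi))\to0
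\end{equation}
for every real $\chi\in C_c^\infty(\mathbb R)$ and every smooth $f$ with bounded first and second derivatives.
\end{theorem}

Thus the bulk statistics depend on $\mathcal T$ only through $d_a\delta$ and $\sigma$. Part (c) compares two very different ensembles. For $\delta>0$, the matrix $W_\times$ has a density on all complex matrices, while $W$ lies in a real subspace of half the dimension.

Both theorems are proved in the Supplemental Materials, where we also show that the sine limits persist when $|\Psi\rangle$ is normalized. The intuition is that interference between time-reversed index paths decays at a rate of order $\delta$, which competes with the level spacing $1/d_a$. The main work is to show that the subleading Schmidt terms do not disturb this balance, although their amplitude $\sqrt\delta$ is much larger than $\delta$.

\begin{table}[b]
\caption{Bulk statistics of a real random state after the gate $\Upsilon_\theta$, $0\le\theta\le\pi/4$. Here $\theta'=\pi/4-\theta$.}
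\label{tbl}
\begin{tabular}{c|c}
Regime & Statistics\\ \hline\hline
$d_a\theta^2\to0$ & $\Sine_1$\\
$d_a\theta^2\to c\in(0,\infty)$ & LOE--LUE crossover\\
$d_a\theta^2\to\infty$ and $d_a\theta'^2\to\infty$ & $\Sine_2$\\
$d_a\theta'^2\to c\in(0,\infty)$ & LSE--LUE crossover\\
$d_a\theta'^2\to0$ & doubled $\Sine_4$
\end{tabular}
\end{table}

\emph{Examples.---}
Apply $\Upsilon_\theta=e^{-i\theta\sigma_y\otimes\sigma_y}$ to a real random state. Up to a phase, $\Upsilon_{\pi/4}$ is the gate $\Upsilon$. We have $v_t=\cos2\theta-i\sin2\theta\,\sigma_y\otimes\sigma_y$, so $\delta=\min(\sin^22\theta,\cos^22\theta)$. Theorem~\ref{thm2} gives Table~\ref{tbl}: the whole open path from the LOE to the LSE has unitary statistics. The purity behaves differently. Wick's theorem gives $\E\Tr\rho_a^2=(d_a+d_b+\cos4\theta)/(d_ad_b+2)$, which interpolates smoothly.

For a unitary example, take $G=\mathbb Z_2\times\mathbb Z_2$ and $\omega(g,h)=(-1)^{g_1h_2}$. Replace the eigenvalue $-1$ of the cocycle gate $\Omega$ of Ref.~\cite{YMG} by $e^{i\pi\theta}$. The element $(0,1)$ commutes with the gate. The two elements with $g_1=1$ acquire Schmidt coefficients $\cos(\pi\theta/2)$ and $\sin(\pi\theta/2)$. Theorem~\ref{thm1} gives four independent $\Sine_2$ sequences at $\theta=0$, two for fixed $0<\theta<1$, and one doubly degenerate sequence at $\theta=1$.

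\emph{Summary and outlook.---}
Under the hypotheses of Theorem~\ref{thm1}, the threefold way for bulk entanglement levels is that of the factorizing subgroup. For TRS alone, the orthogonal and symplectic classes give way to the unitary class at $\delta\sim1/d_a$.

We expect the exponent $1/4$ in Theorem~\ref{thm1} to be improvable for every group, but have obtained the sharp scale only for TRS. Spectral edges, subsystems of very different dimensions, and gates acting on a finite fraction of the system are not covered.

\clearpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We first express the covariance of $W$ through the Schmidt data. We then estimate traces of one and two resolvents and deduce the theorems. The moment argument for one resolvent follows Refs.~\cite{HKR,BMP}. Self-improving two-resolvent bounds, and the control of $|\cG|$ by imaginary parts of resolvents, are ideas from Ref.~\cite{CES}.

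\section{Definitions}

Put $N=2d_a$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\mathbb P(|X|>N^\epsilon Y)\le N^{-D}$ for all $\epsilon,D>0$ and large $N$, uniformly in deterministic parameters. All resolvent expressions below are bounded by a power of $N$, so such estimates may be used inside expectations. We need the following special case of Theorem 1.9 of Ref.~\cite{BH}.

\begin{criterion}
Let $\beta>0$ be rational. Let $s(w)=b_N+\sum_{i=1}^{k_N}(y_i-w)^{-1}$, with $b_N$ a real constant and $y_i$ random real points. Suppose that for every $p\ge1$, locally uniformly in $w_1,\dots,w_p\in\mathbb C\setminus\mathbb R$,
\begin{equation}
\E\Big[\Big(\big(\tfrac2\beta-1\big)s'(w_1)+s(w_1)^2+1\Big)\prod_{j\ge2}s(w_j)
+\frac2\beta\sum_{j\ge2}\partial_{w_j}\frac{s(w_1)-s(w_j)}{w_1-w_j}\prod_{i\ne1,j}s(w_i)\Big]\to0 .
\label{BH}
\end{equation}
Then $\{y_i\}$ converges to $\Sine_\beta$.
\end{criterion}

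\subsection{Blocks}

For $g\in F$ write $V_g=A_g\otimes\overline{B_g}$. Invariance of the state means $A_gK^{[g]}W=WB_gK^{[g]}$. Together with the phases, these operators form two real representations of one compact extension of $F$ by $U(1)$, and $W$ intertwines them.

Both characters vanish for $g\ne e$, because $\Tr\pi(g)=0$ on $G_0\setminus\{e\}$ and antilinear maps have real trace zero. Character orthogonality gives the multiplicities $n_\alpha$ and $(1+\gamma)n_\alpha$. By Schur's lemma, $W$ is a collection of $n_\alpha\times(1+\gamma)n_\alpha$ matrices $W_\alpha$ over $\mathbb R$, $\mathbb C$ or $\mathbb H$.

If only $F$ is imposed, these matrices have independent isotropic Gaussian entries, whose variance $1/n_\alpha$ is fixed by $\E WW^\dagger=1+\gamma$. We call this the $F$-ensemble. This decomposition is the one of Refs.~\cite{Dyson,YMG}.

\subsection{Real form and covariance}

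The definition of $|\Psi\rangle$ gives
\begin{equation}
\E W_{ij}\overline{W_{i'j'}}=\frac1{d_a}\sum_{g\in G_0}(V_g)_{ij,i'j'},\qquad
\E W_{ij}W_{i'j'}=\frac1{d_a}\sum_{g\notin G_0}(V_g)_{ij,i'j'} .
\label{cov}
\end{equation}
Regard $\mathbb C^d$ as $\mathbb R^{2d}$. Let $\hat W$, $\hat A_{gk}$, $\hat B_{gk}$ and $I$ be the real matrices of $W$, $A_{gk}K^{[g]}$, $B_{gk}K^{[g]}$ and multiplication by $i$. Define
\begin{equation}
H=\begin{pmatrix}0&\hat W\\ \hat W^{\rm T}&0\end{pmatrix},\qquad \cG(z)=(H-z)^{-1},\qquad \av X=\frac1N\Tr X,\qquad\|X\|_2^2=\av{X^\dagger X}.
\end{equation}
Let $P_a,P_b$ project on the two diagonal blocks. For $c\in\{a,b\}$, let $c'$ be the other block. We place $\hat A_{gk}$ in block $a$ and $\hat B_{gk}$ in block $b$. A matrix is \emph{even} or \emph{odd} if it commutes or anticommutes with $I$. Since $H$ is even, $\av{f(H)Z}=0$ for every function $f$ and every odd $Z$.

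Let $\cB$ be the algebra of complex block-diagonal matrices that act trivially on $L$ and $R$. By (\ref{limit}), $\dim\cB\prec1$, and the operator norm satisfies $\|X\|\prec\|X\|_2$ on $\cB$. We write $X_\cB$ for the orthogonal projection of $X$ on $\cB$.

Evaluating $\E\hat WY\hat W^{\rm T}$ with (\ref{cov}), separately for linear and antilinear $Y$, yields
\begin{equation}
\E H_{xy}H_{uv}=\frac1N\sum\big(J_{xv}J'_{uy}+J_{xu}J'_{vy}\big).
\end{equation}
Here and below, an unlabelled sum runs over the \emph{pairs}
\begin{equation}
(J,J')=\big(\tau_{gk}I^\nu\hat A_{gk},\,(I^\nu\hat B_{gk})^{\rm T}\big),\quad\big(\tau_{gk}I^\nu\hat B_{gk},\,(I^\nu\hat A_{gk})^{\rm T}\big),\qquad\nu=0,1 .
\label{pairs}
\end{equation}
Any other expansion of the $V_g$ into products may be used in the same way. Put $\cS[Y]=\sum J\av{J'Y}$. For an independent copy $\tilde H$ of $H$,
\begin{equation}
\tilde\E\,\tilde HY\tilde H=\cS[Y]+\frac1N\sum JY^{\rm T}J'^{\rm T},\qquad
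\tilde\E\av{\tilde HX}\av{\tilde HY}=\frac1{N^2}\sum\av{XJ(Y+Y^{\rm T})J'} .
\label{wick}
\end{equation}

The matrices $I^\nu\hat A_{gk}$ are mutually orthogonal. For equal $g$ this follows from (\ref{schmidt}). For $g\ne h$ it follows from $\Tr\pi(g)^{\rm T}\pi(h)=0$ if $[g]=[h]$, and from parity otherwise. The same holds for the $I^\nu\hat B_{gk}$. Thus $\cS$ maps $I^\nu\hat A_{gk}\mapsto\tau_{gk}I^\nu\hat B_{gk}$ and $I^\nu\hat B_{gk}\mapsto(1+\gamma)\tau_{gk}I^\nu\hat A_{gk}$, and vanishes on the orthogonal complement.

Let $M(z)=M_aP_a+M_bP_b$ solve $-M^{-1}=z+\cS[M]$. Explicitly,
\begin{equation}
M_a^2+(z-\gamma/z)M_a+1=0,\qquad M_b=-1/(z+M_a),\qquad \im M_a\,\im z>0 .
\end{equation}
Put $\mu_c=\av{MP_c}$, so that $\mu_a=M_a$ and $\mu_b=M_a-\gamma/z$. Put also $\kappa=\sqrt{1+\gamma}\,M_aM_b$. These functions extend continuously to $E\pm i0$, where $\im M_a\ne0$. For $\im z>0$ we have $\im M_a>(1+\gamma)|M_a|^2\im M_b$ and $\im M_b>|M_b|^2\im M_a$. Moreover $M_aM_b=-1+z/(z+M_a)$. Hence
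\begin{equation}
|\kappa(z)|<1\ \text{ for }z\notin\mathbb R,\qquad \kappa(E\pm i0)\notin\mathbb R .
\label{kappa}
\end{equation}

\subsection{Soft and hard pairs}

We treat two cases together. In each, we choose an algebra $\cA\subset\cB$ that contains $P_a,P_b$ and is closed under transposition and adjoints. We divide the pairs into \emph{soft} pairs, which lie in $\cA$, and \emph{hard} pairs. A matrix in $\cB$ is \emph{regular} if it is orthogonal to $\cA$. Regularity is preserved by transposition, adjoints and multiplication by $\cA$. We also specify a class of \emph{admissible} matrices with a norm $w\ge\|\cdot\|$.

\emph{Case I} is the setting of Theorem~\ref{thm1}. The soft pairs are those with $g\in F$, and $\cA$ is the span of their members. They give exactly the covariance of the $F$-ensemble. The members of the hard pairs are regular. Admissible means regular, and $w(X)=\|X\|$.

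\emph{Case II} is the setting of Theorem~\ref{thm2}(c). A partial trace of $V^\dagger V=1$ gives $\sum_k\tau_k^2A_k^\dagger A_k=1$, so $\|A_1^\dagger A_1-1\|\prec\delta$. Let $A$ be the unitary polar factor of $A_1$. By uniqueness of the polar decomposition, $A^{\rm T}=\sigma A$. Orthonormality of the $A_k$ gives
\begin{equation}
\|A_1-A\|\prec\delta,\qquad \tr A^\dagger(A_1-A)=-\tfrac12\tr(|A_1|-1)^2\prec\delta^2,\qquad\tr A^\dagger A_k\prec\delta\quad(k\ge2).
\label{polar}
\end{equation}
The same holds for the polar factor $B$ of $B_1$.

For $\lambda\in[0,1]$, we replace $V$ in (\ref{cov}) by $\tau A\otimes\bar B+\lambda V'$, where
\begin{equation}
V'=\tau(A_1-A)\otimes\bar B_1+\tau A\otimes(\bar B_1-\bar B)+\sum_{k\ge2}\tau_kA_k\otimes\bar B_k .
\end{equation}
A change of basis in each subsystem brings $A$ and $B$ to $1$ if $\sigma=1$, and to $i\sigma_y\otimes1$ if $\sigma=-1$. So $\lambda=0$ gives $W_\times$, while $\lambda=1$ gives $W$. In general we get $\sqrt{1-\lambda}\,W_\times+\sqrt\lambda\,W$ with independent summands. The interpolated operator is a contraction, so the above description of $\cS$ holds with Schmidt coefficients at most 1. All estimates will be uniform in $\lambda$.

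Let $T$ be the real matrix of $AK\oplus BK$. It is orthogonal and odd, and $T^2=\sigma$. Let $\cA$ be spanned by the $I^\nu P_c$ and $I^\nu TP_c$. The soft pairs are
\begin{equation}
\big(I^\nu P_c,\,(I^\nu P_{c'})^{\rm T}\big),\qquad\big(\tau I^\nu TP_c,\,(I^\nu TP_{c'})^{\rm T}\big).
\label{softII}
\end{equation}
The hard pairs come from $\lambda V'$ and are odd. We call $X=X_1+X_2$ admissible if $X_1$ is regular and $X_2\in\cA$ is odd, and set
\begin{equation}
w(X)=\|X_1\|+\delta_*^{-1/2}\|X_2\|,\qquad\delta_*=\max(\delta,1/N).
\end{equation}
Every odd $X\in\cB$ is admissible, with $w(X)\le3\delta_*^{-1/2}\|X\|$. From (\ref{polar}) and $\tau_k\le\sqrt\delta$ for $k\ge2$, we get
\begin{equation}
\sum_{\rm hard}w(J)w(J')\prec\sqrt{\delta_*} .
\label{hardsum}
\end{equation}

In both cases, $\av{MZ}=0$ for admissible $Z$, and the following property holds.

\medskip\noindent
(P) If $Y$ is regular and $\|Y\|\prec1$, then for every pair one of $YJ$ and $J'$ is admissible. Its norm $w$, multiplied by the operator norm of the other, is $O_\prec(1)$.
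\medskip

\noindent Indeed, we can take $YJ$ for a soft pair and $J'$ for a hard pair.

\section{One resolvent}

For $0<\eta\le1$, a comparison of scalar functions gives
\begin{equation}
|\cG(E+i\eta)|\le C+C\sum_{j\ge0:\,2^j\eta\le1}\im\cG(E+i2^j\eta).
\label{dyadic}
\end{equation}

\begin{lemma}\label{one}
In both cases, for fixed $\epsilon>0$ and $z=E\pm i\eta$ with $N^{-1+\epsilon}\le\eta\le1$, the matrix $\Xi=\cG_\cB-M$ satisfies $\|\Xi\|\prec(N\eta)^{-1}$. For $1/N\le\eta\le1$ we have $\av{|\cG|}\prec1$ and $\av{|\cG|^2}\prec1/\eta$.
\end{lemma}

\begin{proof}
Let $Q=1+(z+\cS[\cG])\cG_\cB$ and $Y\in\cB$. We use $H\cG=1+z\cG$ and integrate by parts with (\ref{wick}). For a smooth function $\Phi$ of $H$,
\begin{equation}
\E\av{QY}\Phi=-\frac1N\sum\E\av{\cG J'^{\rm T}\cG YJ}\Phi+\E\tilde\E\av{\tilde H\cG Y}\,\partial_{\tilde H}\Phi .
\label{ibp}
\end{equation}
Take $\|Y\|\le1$ and $\Phi=\av{QY}^{p-1}\overline{\av{QY}}{}^{\,p}$. Put $\Gamma=1+\|\cG_\cB\|$ and $k_0=\sum\|J\|\|J'\|\prec1$. We have $\av{|\cG|^2}=|\im\av\cG|/\eta\le C\Gamma/\eta$. Also $\partial_{\tilde H}\av{QY}=-\av{\tilde H\cG Y'\cG}$ with $\|Y'\|\le Ck_0\Gamma$. With $\psi=k_0\Gamma/(N\eta)$, Eq.~(\ref{ibp}) therefore gives
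\[
\E|\av{QY}|^{2p}\le C_p\E\big[\psi|\av{QY}|^{2p-1}+\psi^2|\av{QY}|^{2p-2}\big].
\]
By H\"older's inequality, for bounded $\eta$,
\begin{equation}
\|\av{QY}\|_{L^{2p}}\le C_pk_0\|\Gamma\|_{L^{2p}}/(N\eta).
\label{moment}
\end{equation}

The definition of $Q$ is equivalent to $\Xi-M\cS[\Xi]M=M\cS[\Xi]\Xi-MQ$. The linear map on the left splits into the identity and bounded $2\times2$ matrices with determinants $1-\tau_{gk}^2\kappa(z)^2$. By (\ref{kappa}) its inverse is bounded in $\|\cdot\|_2$. Hence $\|\Xi\|_2\le C\|Q\|_2$ whenever $\|\Xi\|$ is below a small constant. At a large constant $\eta_0$ the same bound holds unconditionally, since $\|M\|,\|\cG\|\le1/\eta_0$.

The function $\eta\|\cG_\cB\|$ is nondecreasing, because $\|(\cG^2)_\cB\|\le\|(\cG\cG^\dagger)_\cB\|\le\|\cG_\cB\|/\eta$. If the claim holds at height $\eta$, then $\Gamma\prec N^{\epsilon/2}$ down to height $\max(\eta N^{-\epsilon/2},N^{-1+\epsilon})$. By (\ref{moment}) and a net argument, $\|Q\|\prec N^{-\epsilon/2}$ simultaneously on this range. Continuity keeps $\|\Xi\|$ small there. So $\Gamma\prec1$, and (\ref{moment}) gives the claim on the range. Finitely many such steps from $\eta_0$ prove the first assertion. The second follows from (\ref{dyadic}) and the monotonicity of $\eta\im\cG(E+i\eta)$.
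\end{proof}

\section{Two resolvents}

With $\cG=\cG(E+i\eta)$, define
\begin{equation}
\|X\|_\eta^2=\av{|\cG|X|\cG|X^\dagger},\qquad\Theta(\eta)=\sup\{\E\|X\|_\eta^2:\ X\text{ admissible},\ w(X)\le1\}.
\end{equation}
The norm $\|X\|_\eta$ is invariant under transposition and adjoints, and Lemma~\ref{one} gives $\|X\|_\eta\prec\eta^{-1/2}\|X\|$. For $\eta\ge1/N$ we have $\|X\|_{1/N}\le N\eta\|X\|_\eta$.

Let $\cG_1,\dots,\cG_k$ be functions of $H$ with $|\cG_j|\le C|\cG|$. H\"older's inequality for the matrices $|\cG|^{1/2}X_j|\cG|^{1/2}$ gives, for any $i\ne j$,
\begin{equation}
|\av{\cG_1X_1\cdots\cG_kX_k}|\le C^k\eta^{2-k}\|X_i\|_\eta\|X_j\|_\eta\prod_{n\ne i,j}\|X_n\| .
\label{holder}
\end{equation}

\begin{lemma}\label{two}
In Case I, $\Theta(1/N)\prec N^{17/20}$. In Case II, $\Theta(1/N)\prec1$.
\end{lemma}

\begin{proof}
Let $N^{-1+\epsilon}\le\eta\le1$ and $\Theta=\Theta(\eta)$. Put $\cE=1+\Theta/(N\eta)$ in Case I, and $\cE=1+\Theta/(N\eta)+\sqrt{\delta_*}\,\Theta$ in Case II.

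\emph{Step 1: an improved bound for one resolvent.} Let $v$ be the supremum of $\E|\av{\cG Y}|^2$ over regular $Y$ with $\|Y\|\le1$ and over spectral parameters $E\pm i\eta'$ with $\eta\le\eta'\le1$. By parity, $\E|\av{\cG Z}|^2\le v\,w(Z)^2$ for all admissible $Z$. We claim that
\begin{equation}
v\prec(1+\Theta)/(N^2\eta).
\label{var}
\end{equation}
For regular $\tilde Y$, expanding $Q$ around $M$ gives
\[
\av{Q\tilde Y}=\Big\langle\Xi\Big(-\tilde YM^{-1}+\sum_{\rm hard}\av{M\tilde YJ}J'\Big)\Big\rangle+\sum\av{\Xi J'}\av{\Xi\tilde YJ}.
\]
In Case I, the linear map of $\tilde Y$ in parentheses preserves regularity. It has a bounded inverse, by the same determinants as in Lemma~\ref{one}. In Case II, the hard sum contributes nothing because $J'$ is odd. So for regular $Y$ with $\|Y\|\le1$ we can choose a regular $\tilde Y$ with $\|\tilde Y\|\prec1$ for which the first term is $\av{\cG Y}$. By (P) and Lemma~\ref{one}, the last sum has $L^2$ norm $O_\prec(\sqrt v/(N\eta))$, up to a negligible error.

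Now apply (\ref{ibp}) to $\tilde Y$ with $\Phi=\overline{\av{\cG Y}}$. By (P), the first trace on the right has one admissible insertion. The trace produced by the derivative is $N^{-2}\av{\cG\tilde YJ\cG^\dagger(Y^\dagger+\bar Y)\cG^\dagger J'}$, which has two. Then (\ref{holder}) gives
\[
v\prec\frac v{N\eta}+\frac{\sqrt{v\Theta}}{N\sqrt\eta}+\frac{1+\Theta}{N^2\eta},
\]
and (\ref{var}) follows.

\emph{Step 2: regular matrices.} Let $z_j=E\pm i\eta_j$ with $\eta\le\eta_j\le1$ and arbitrary signs. Put $\cG_j=\cG(z_j)$ and $\varphi(Y)=\E\av{\cG_1X\cG_2Y}$. Integration by parts gives
\begin{equation}
\begin{split}
-\E\av{H\cG_1X\cG_2Y}=\sum\E\Big[&\av{\cG_1J'}\av{\cG_1X\cG_2YJ}+\av{\cG_2YJ}\av{\cG_1X\cG_2J'}\\
&+\tfrac1N\av{\cG_1J'^{\rm T}\cG_1X\cG_2YJ}+\tfrac1N\av{\cG_2X^{\rm T}\cG_1J'^{\rm T}\cG_2YJ}\Big].
\end{split}
\label{ibp2}
\end{equation}
Let $X,Y$ be regular, of norm at most 1. The left side is $-z_1\varphi(Y)+O_\prec(1)$. By (P) and (\ref{holder}), the second line is $O_\prec(\Theta/(N\eta))$.

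In the first line we replace $\cG_j$ by $M(z_j)$ in the one-resolvent factors. The errors have the form $\E\av{\Xi Z}\av{\cG_1X\cG_2Z'}$ with $\{Z,Z'\}=\{J',YJ\}$. If $Z'$ is the admissible matrix in (P), Lemma~\ref{one} bounds the error by $O_\prec(\Theta/(N\eta))$. If $Z$ is, the bound is $O_\prec(\sqrt{v\Theta/\eta})$, which is $O_\prec(\cE)$ by (\ref{var}). Using $z_1+\cS[M(z_1)]=-M(z_1)^{-1}$, we obtain for $Y$ in block $c$
\begin{equation}
\varphi(Y)=M_c(z_1)M_c(z_2)\sum\av{YJ}\varphi(J')+O_\prec(\cE).
\label{ladder}
\end{equation}
Soft pairs do not contribute, since $Y$ is regular.

In Case I, take $Y=(I^\nu\hat A_{gk})^{\rm T}$ and $Y=(I^\nu\hat B_{gk})^{\rm T}$ with $g\notin F$. This gives a closed $2\times2$ system whose determinant satisfies
\[
|1-\tau_{gk}^2\kappa(z_1)\kappa(z_2)|\ge\delta(g)\ge N^{-1/4}.
\]
Hence $\varphi(J')\prec N^{1/4}\cE$ for hard pairs, and then $\varphi(X^\dagger)\prec N^{1/4}\cE$ by (\ref{ladder}).

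The form $\av{PXP'X^\dagger}$ is monotone in positive matrices $P,P'$. So (\ref{dyadic}) bounds $\E\|X\|_\eta^2$ by $O_\prec(1)$ plus $O(\log^2N)$ terms $C|\varphi(X^\dagger)|$. We conclude that $\Theta\prec N^{1/4}(1+\Theta/(N\eta))$. At $\eta=N^{-7/10}$ this gives $\Theta\prec N^{1/4}$, and therefore $\Theta(1/N)\prec N^{3/5+1/4}$. This proves Case I.

In Case II, (\ref{hardsum}) bounds the sum in (\ref{ladder}) by $O_\prec(\sqrt{\delta_*}\Theta)$. The same dyadic argument gives $\E\|X\|_\eta^2\prec\cE$ for regular $X$ with $\|X\|\le1$.

\emph{Step 3: the approximate symmetry in Case II.} We now show that $\delta_*\E\|X\|_\eta^2\prec\cE$ for $X\in\{TP_a,TP_b\}$. If $\delta\le1/N$, this follows from $\|X\|_\eta^2\prec1/\eta$. Assume therefore $\delta_*=\delta$, and put $\varphi_c=\varphi(P_cT^{\rm T})$.

Use (\ref{ibp2}) with $Y=P_cT^{\rm T}$. For each pair, exactly one of $J'$ and $YJ$ is odd. The product in which it enters the one-resolvent factor vanishes. In all other terms, we apply (\ref{holder}) to $X$ and this odd matrix. The errors made in Step 2 are then $O_\prec(\Theta/(\delta N\eta))$. The remaining hard terms are $O_\prec(\Theta)$ by (\ref{hardsum}). From (\ref{softII}) we get
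\begin{equation}
\varphi_c-\tau M_c(z_1)\mu_c(z_2)\varphi_{c'}=O_\prec(\cE/\delta),\qquad c=a,b .
\label{softA}
\end{equation}

Inverting this system would cost a further factor $1/\delta$. We avoid the loss by deriving a third equation from $\Delta=H-THT^{\rm T}$. The resolvent identity gives
\begin{equation}
\av{\Delta\cG_1X\cG_2T^{\rm T}}=(z_1-z_2)\av{\cG_1X\cG_2T^{\rm T}}+\av{X\cG_2T^{\rm T}}-\av{\cG_1XT^{\rm T}}\prec1 .
\label{ward}
\end{equation}
For the first term we used $|z_1-z_2|\le2\max_j\eta_j$, bounding the resolvent with the larger $\eta_j$ in operator norm and the other by $\av{|\cG|}\prec1$.

Integration by parts on the left of (\ref{ward}) gives the right side of (\ref{ibp2}) with $Y=T^{\rm T}$, where each pair $(J,J')$ is now accompanied by $(-TJ,J'T^{\rm T})$. The soft pairs combine into those of (\ref{softII}) with the weights $1$ and $\tau$ replaced by $1-\tau$ and $\tau-1$. Since $\delta/2\le1-\tau\le\delta$, their errors are $O_\prec(\Theta/(N\eta))$. Their main term is $(1-\tau)\sum_c[\mu_{c'}(z_1)-\mu_{c'}(z_2)]\varphi_c$.

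For a hard pair and its companion, the surviving products are
\[
\av{\cG_2T^{\rm T}J}\av{\cG_1X\cG_2J'}\quad\text{and}\quad\av{\cG_1J'T^{\rm T}}\av{\cG_1X\cG_2J}.
\]
Only the component of $J$ in $\cA$ contributes to $\av{MT^{\rm T}J}$, and that component has norm at most $\sqrt\delta\,w(J)$. Hence $\av{\cG_2T^{\rm T}J}\prec(\sqrt\delta+(N\eta)^{-1})w(J)$. Also $\E|\av{\cG_1X\cG_2J'}|\le C\delta^{-1/2}w(J')\Theta$. The second product is bounded in the same way. By (\ref{hardsum}), their total is $O_\prec(\cE)$. The three-resolvent terms are $O_\prec(\Theta/(N\eta))$ by (\ref{holder}) and (\ref{hardsum}). Thus
\begin{equation}
\sum_c[\mu_{c'}(z_1)-\mu_{c'}(z_2)]\varphi_c=O_\prec(\cE/\delta).
\label{softB}
\end{equation}

We claim that the $3\times2$ system (\ref{softA}), (\ref{softB}) has rank two for all $\eta_1,\eta_2,\tau\in[0,1]$. Its first two rows have determinant $1-\tau^2\kappa(z_1)\kappa(z_2)$. By (\ref{kappa}), this can vanish only if $\tau=1$ and $z_1=\bar z_2=E\pm i0$. There the homogeneous equations imply $\varphi_a=|M_a|^2\varphi_b$ and $\varphi_a+\varphi_b=0$, so $\varphi_a=\varphi_b=0$. By compactness the system has a uniformly bounded left inverse. Hence $\delta\varphi_c\prec\cE$, and (\ref{dyadic}) gives $\delta\,\E\|X\|_\eta^2\prec\cE$.

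Since $\|IX\|_\eta=\|X\|_\eta$, Steps 2 and 3 cover all admissible matrices, so $\Theta\prec\cE$. At $\eta=N^{-1+\epsilon}$ this implies $\Theta\prec1$, and thus $\Theta(1/N)\prec N^{2\epsilon}$. As $\epsilon$ is arbitrary, Case II follows.
\end{proof}

\section{Detailed proof of Theorem~\ref{thm1}}

Fix $\alpha$ and write $n=n_\alpha$, $\beta=\beta_\alpha$. Let $\Pi\in\cB$ project on the isotypic component $\alpha$ in block $a$. Define
\begin{equation}
m(z)=\frac{\av{\cG\Pi}}{\av\Pi}=\frac1n\sum_i\frac z{x_{\alpha i}^2-z^2},\qquad
s(w)=\frac1\varrho\Big[2m\Big(E+\frac w{n\varrho}\Big)+E-\frac\gamma E\Big].
\end{equation}
The function $s$ has the form required by the Criterion. Its poles are $\xi_\alpha$, together with points that leave every compact set.

Let $f$ be a smooth function, with bounded derivatives and values in $[1,2]$, of finitely many statistics $\xi_{\alpha'}(\chi)$ with $\alpha'\ne\alpha$ and $\chi\in C_c^\infty$. Put $z_j=E+w_j/(n\varrho)$. We apply (\ref{ibp}) at $z_1$ with $Y=\Pi/\av\Pi$ and $\Phi=f\prod_{j\ge2}s(w_j)$. Every resolvent that occurs satisfies $|\cG(z_j)|\le C|\cG(E+i/N)|$, and $s(w_j)\prec1$.

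\emph{Hard pairs.} A hard pair contributes three kinds of terms, each multiplied by a factor $O_\prec(1)$:
\begin{equation}
\av{\cG J'}\av{\cG YJ},\qquad N^{-1}\av{\cG J'^{\rm T}\cG YJ},\qquad N^{-2}\av{\cG YJ\cG'Z\cG''J'} .
\label{errors}
\end{equation}
In the last one, $Z$ is bounded and $\cG',\cG''$ are functions of $H$ bounded by $C|\cG(E+i/N)|$. This form includes the derivative of $f$.

By (\ref{holder}), the last two terms are $O_\prec(N^{-1/2}\|J'\|_{1/N})$. For the first, we move the spectral parameter to $E+iN^{-19/20}$ by the resolvent identity, and use Lemma~\ref{one} with $\av{MJ'}=0$. This gives
\[
\av{\cG J'}\prec N^{-1/20}+N^{1/20-1/2}\|J'\|_{1/N}.
\]
By Lemma~\ref{two}, the hard pairs contribute $O_\prec(N^{-1/40})$ in expectation.

\emph{Soft pairs.} These terms are contractions with the covariance of the $F$-ensemble, evaluated at an $F$-invariant matrix. In that covariance the blocks are independent, so $f$ is not differentiated. What remains is the Gaussian divergence for the single block $W_\alpha$. In terms of singular values, it is the divergence of the vector field $\Phi\,x_i/(x_i^2-z_1^2)$ with respect to the Laguerre weight
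\[
\prod_ix_i^{\beta(\gamma n+1)-1}e^{-\beta nx_i^2/2}\prod_{i<j}|x_i^2-x_j^2|^\beta,
\]
divided by $-\beta n^2$. Computing it, we obtain
\begin{equation}
\E\Big[\Big(m(z_1)^2+\big(z_1-\tfrac\gamma{z_1}\big)m(z_1)+1+\big(\tfrac2\beta-1\big)\frac{h(z_1,z_1)}n\Big)\Phi
+\frac1{\beta n^2}\sum_{j\ge2}\partial_{z_j}h(z_1,z_j)\frac{\partial\Phi}{\partial m(z_j)}\Big]=o(1),
\label{loop}
\end{equation}
where
\[
h(z,z')=\frac12\Big[\frac{m(z)-m(z')}{z-z'}+\frac{m(z)+m(z')}{z+z'}\Big].
\]
The second half of $h$, and the replacement of $z_1-\gamma/z_1$ by $E-\gamma/E$, contribute $O_\prec(1/N)$. The rest of the integrand is $\varrho^2f/4$ times the integrand in (\ref{BH}). All bounds are locally uniform in the $w_j$.

By the Criterion, $\xi_\alpha$ converges to $\Sine_\beta$ under the probability measure with density $f/\E f$. The choice $f=1$ identifies the marginals and gives joint tightness. Since $f$ is arbitrary, in every joint limit $\xi_\alpha$ is independent of the collection of the other processes. This holds for every $\alpha$, which proves Theorem~\ref{thm1}. \qed

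\section{Detailed proof of Theorem~\ref{thm2}}

\subsection{Comparison with the crossover ensemble}

Put $\chi_N(x)=\chi(d_a\varrho(x-E))$, so that $\xi(\chi)=\frac12\Tr\chi_N(H)$ for large $N$. Let $\Pi_x$ be the spectral projectors of $H$, and let $k(x,x')$ be the divided difference of $\chi_N'$. Then
\[
\partial_{\tilde H}\Tr\chi_N(H)=\Tr\tilde H\chi_N'(H),\qquad
\partial^2_{\tilde H}\Tr\chi_N(H)=\sum_{x,x'}k(x,x')\Tr\Pi_x\tilde H\Pi_{x'}\tilde H .
\]
With $r(x)=|x-E-i/N|^{-1}$, the compact support of $\chi$ gives $|\chi_N'(x)|\le Cr(x)$ and $|k(x,x')|\le Cr(x)r(x')$.

Suppose that the covariance depends linearly on a parameter, and that its derivative consists of odd pairs. By Gaussian interpolation, the derivative of $\E f(\xi(\chi))$ is half the expected Hessian contracted with these pairs through (\ref{wick}). The terms $\Tr(\Pi_xJ)\av{J'\Pi_{x'}}$ vanish by parity. Applying the Cauchy--Schwarz inequality to the others gives
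\begin{equation}
|\partial\,\E f(\xi(\chi))|\le C\sum\E\|J\|_{1/N}\|J'\|_{1/N},
\label{interp}
\end{equation}
where the sum runs over the pairs of the derivative.

For the parameter $\lambda$ of Case II, these are the pairs of $V'$. By (\ref{hardsum}) and Lemma~\ref{two}, the right side is $O_\prec(\sqrt{\delta_*})=O_\prec(N^{-1/8})$. Integrating over $\lambda$ proves (c).

\subsection{The limit $d_a\delta\to0$}

For $W_\times$ we need estimates without factors $N^\epsilon$. There are no hard pairs, so in (\ref{moment}) we may take $\cB=\cA$, and $k_0$ is bounded. Put $m=\av{\cG P_a}$. Then $\av{\cG P_b}=m-\gamma/z$, and the other components of $\cG_\cA$ vanish by parity or by the symmetry of $\cG$. Hence
\[
\|m^2+(z-\gamma/z)m+1\|_{L^{2p}}\le C_p(1+\|m\|_{L^{2p}})/(N\eta).
\]
For $1/N\le\eta\le1$, this first shows that all moments of $m$ are bounded. The second root $1/M_a$ of the quadratic lies in the half-plane opposite to $m$, at a distance from the real axis that is bounded below. Therefore
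\begin{equation}
\|m-M_a\|_{L^p}\le C_p/(N\eta),\qquad\|\av{|\cG|^2}\|_{L^p}\le C_p/\eta ,
\label{sharp}
\end{equation}
uniformly in $\tau\in[0,1]$.

Now (\ref{interp}), applied to the parameter $\tau$, gives $|\partial_\tau\E f(\xi_\times(\chi))|\le CN$. If $N\delta\to0$, we may thus replace $\tau$ by 1. Then $W_\times$ gives the LOE or the LSE, whose limit is the case $F=G$ of Theorem~\ref{thm1}. Together with (c), this proves (b).

\subsection{The limit $d_a\delta\to\infty$}

On a subsequence with $\delta\ge d_a^{-1/4}$, part (a) is Theorem~\ref{thm1} with $F=\{e\}$. Otherwise, by (c), it suffices to treat $W_\times$. Put
\[
y=(N\delta)^{1/6}\to\infty,\qquad\eta=y/N,\qquad\Lambda=\max_c\E\|TP_c\|_\eta^2 .
\]
We repeat Step 3 of Lemma~\ref{two} for $\eta_1,\eta_2\in[\eta,y^4\eta]$, using (\ref{sharp}) in place of Lemma~\ref{one}.

The three-resolvent terms in (\ref{ibp2}) are at most $C\Lambda/y$. Replacing a one-resolvent factor by its deterministic value costs at most $C(y^{-1/2}\Lambda+Ny^{-4})$. To see this, split according to whether $|m-M_a|\le y^{-1/2}$; by (\ref{sharp}), the complementary event has probability $O(y^{-D})$ for every $D$. The expectation of (\ref{ward}) is at most $C+C(\eta_1+\eta_2)/\sqrt{\eta_1\eta_2}\le Cy^2$ in modulus, and $y^2/\delta=Ny^{-4}$. The rank-two system therefore gives
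\[
|\varphi_c|\le C(y^{-1/2}\Lambda+Ny^{-4}).
\]

In (\ref{dyadic}) we now stop the sum at $2^j\le y^4$ and replace the constant term by $C|\cG(E+iy^4\eta)|$. The truncated sum is itself at most $C|\cG(E+i\eta)|$. By the Cauchy--Schwarz inequality and (\ref{sharp}), the terms of $\Lambda$ that contain the new summand are at most $C/(y^2\eta)=CNy^{-3}$. Thus
\[
\Lambda\le C(\log y)^2(y^{-1/2}\Lambda+Ny^{-4})+CNy^{-3}.
\]
It follows that $\Lambda\le CNy^{-3}$, and so $\E\|TP_c\|_{1/N}^2\le y^2\Lambda=o(N)$.

Finally, we repeat the proof of Theorem~\ref{thm1} with $F=\{e\}$ and $f=1$, treating the odd pairs of (\ref{softII}) as errors. The first term in (\ref{errors}) vanishes by parity. The other two are at most $CN^{-1}\|J'\|_{1/N}\av{|\cG|^2}^{1/2}$, and the factors that multiply them have bounded moments by (\ref{sharp}). Their expectations therefore tend to zero. So (\ref{BH}) holds with $\beta=2$, which proves (a). \qed

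\section{Normalized states}

The sine limits in both theorems also hold for $\tilde x_i=x_i/r_0$, where $r_0^2=\Tr WW^\dagger/d_b$. The numbers $\tilde x_i^2/d_b$ form the normalized entanglement spectrum.

Indeed, $|\Psi\rangle$ is an isotropic Gaussian vector in a real space of dimension $2d_ad_b/|G|$. So $r_0$ is independent of the $\tilde x_i$, and $d_a(r_0-1)$ converges to a nondegenerate Gaussian variable. The rescaled $x_i$ are obtained from the rescaled $\tilde x_i$ by a dilation $1+o(1)$ and a shift proportional to this variable. In particular, the normalized processes are tight.

Take a subsequential limit of them and a bounded continuous functional. Its expectation, as a function of a deterministic shift, is bounded and continuous. The convolution of this function with a Gaussian is constant, because the independent sine processes are translation invariant. A Gaussian has a nowhere vanishing Fourier transform, so the function itself equals that constant. The normalized and unnormalized processes therefore have the same limit.

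\end{document}
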